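\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}[section]
\theoremstyle{definition}
\newtheorem{remk}{\sc Remark}[section]
\newtheorem{examp}{\sc Example}[section]
\numberwithin{equation}{section}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\NI}{\noindent}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{The Matrices for Which the Interior Homotopy Path Solves the Linear Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\NI We determine all real square matrices $A$ for which the interior point homotopy, or weighted central path, leads from every strictly feasible point of every LCP$(q,A)$ to a solution. Two conditions are necessary and sufficient. Whenever $A+D$ is singular for a positive diagonal matrix $D$, it must have a nonnegative left null vector, and strictly feasible problems must have bounded solution sets. If either condition is violated, the method fails from an open set of initial points. The class reaches beyond the $P_0$-matrices, to which the usual theory is confined, and its paths still have no turning points. Among nondegenerate matrices it consists exactly of those for which the complementarity gap has no spurious local minimizers, and no continuous merit function gives a larger class. We also bound the number of Newton steps from a centred initial point. For symmetric matrices of the class, definite or not, the bound is $O(\sqrt n\log(1/\eps))$.\\

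\NI{\bf Keywords:} Linear complementarity problem, homotopy method, central path, processability, $P_0$-matrix, local minimizer.\\

\NI{\bf AMS subject classifications:} 90C33, 90C51, 65H20, 15B48.
\end{abstract}

\section{Introduction}
Since the work of Eaves and Saigal \cite{ES}, homotopy methods have been a standard tool for equilibrium problems on unbounded domains. For the linear complementarity problem LCP$(q,A)$, the basic interior homotopy starts at a strictly feasible point and shrinks all the products $x_i(Ax+q)_i$ to zero at the same rate. Its trajectory is the weighted central path. We ask for which matrices this always produces a solution.

The known answers are sufficient conditions. Kojima, Megiddo and Noma \cite{KMN} treated $P_0$-problems under a boundedness assumption. Kojima, Megiddo, Noma and Yoshise \cite{KMNY} showed that the Newton system is nonsingular at all positive points exactly when $A$ is a $P_0$-matrix, which makes $P_0$ look like the natural limit of the method. They gave iteration bounds for the subclass $P_*$, which V\"aliaho \cite{V} identified with the sufficient matrices. The recent advances of E.-Nagy and V\'egh \cite{EV} and of Ma, V\'egh and Vladu \cite{MVV} concern this same subclass.

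Dutta, Das and Jana \cite{DDJ} set out to process larger classes. After reviewing homotopy functions designed for positive semidefinite, $P$-, $N$- and $P_*$-matrices, they applied a homotopy to the KKT system for minimizing the gap $x^t(Ax+q)$ over the feasible set. They solved several examples outside $P_0$ and asserted convergence to a solution for all $P_0$-matrices and all nondegenerate matrices. These two assertions are too strong, as Section 4 shows. Cottle, Pang and Venkateswaran \cite{CPV} had proved that all KKT points are solutions, for every $q$, exactly when $A$ is row sufficient. That theorem does not settle the question, because a path need not visit the bad KKT points.

In this paper we find the exact class for the interior homotopy, with no prior assumption on $A$ (Theorem \ref{main}). The reason that it extends beyond $P_0$ is simple. If a singular Newton matrix has a nonnegative left null vector, then at that point the products cannot all be increased. A path on which they have all been decreased therefore never meets such a point. Most of the work lies in the converse. For nondegenerate matrices the class turns out to be the one defined by property $(**)$ of Murthy, Parthasarathy and Sabatini \cite{MPSa}, which arose in the study of Lipschitz continuity of solution sets \cite{MPS,PSS}. We show that the same property is the limit for local minimization of any continuous merit function, and that the homotopy of \cite{DDJ} cannot go past it.

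Section 2 contains notation and the facts that we quote. Section 3 proves the characterization, treats nondegenerate matrices, and analyses an algorithm. Section 4 gives examples on both sides of the boundary.

\section{Preliminaries}
We write $R^n_+$ and $R^n_{++}$ for the nonnegative and positive orthants, $x^t$ for the transpose, $e$ for the vector of ones, $e_i$ for the unit vectors, and $x\circ w$ for the componentwise product. Vector inequalities, quotients and square roots are componentwise, and norms are Euclidean or spectral. For $A\in R^{n\times n}$ and $p=(x,w)\in R^{2n}$ put
\[
\pi(p)=x\circ w,\qquad r(p)=w-Ax,\qquad \Psi(p)=(\pi(p),r(p)),\qquad L=\ker r .
\]
We call $(x_i,w_i)$ the $i$th \emph{pair} of $p$. The problem LCP$(q,A)$ asks for $p$ with
\begin{equation}
p\ge0,\qquad r(p)=q,\qquad \pi(p)=0 .
\end{equation}
A point with $r(p)=q$ is \emph{feasible} if $p\ge 0$ and \emph{strictly feasible} if $p>0$. We use the same words for $q$ when such a point exists. The matrix $A$ is

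\NI $-$ a \emph{$P_0$-matrix} (an \emph{$N$-matrix}) if its principal minors are nonnegative (negative);

\NI $-$ \emph{nondegenerate} if its principal minors are nonzero;

\NI $-$ a \emph{$Z$-matrix} if its off-diagonal entries are nonpositive, and a \emph{$K$-matrix} if in addition its principal minors are positive, in which case $A^{-1}\ge0$;

\NI $-$ a \emph{$Q_0$-matrix} if LCP$(q,A)$ is solvable for every feasible $q$.

If $A_{\alpha\alpha}$ is nonsingular, exchanging $x_i$ and $w_i$ for $i\in\alpha$ turns $L$ into the graph of another matrix, called a \emph{principal pivotal transform} of $A$. The choice $\alpha=\emptyset$ is allowed.

Throughout, $D=\diag(d)$ and $\phi(d)=\det(A+D)$. The polynomial $\phi$ is nonzero and \emph{multiaffine}, that is, affine in each variable. The derivative of $\Psi$ at $p>0$ is nonsingular exactly when $\phi(w/x)\ne0$. Such points are called \emph{regular}, and the connected components of the set of regular points are called \emph{sheets}.

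\begin{lemma}[\cite{CPS,KMNY}]\label{p0}
The following are equivalent: $A$ is a $P_0$-matrix; every $u\ne0$ has an index $i$ with $u_i\neq0$ and $u_i(Au)_i\ge0$; $\phi(d)\ne0$ for all $d>0$.
\end{lemma}

\begin{lemma}[\cite{BCR,HW}]\label{sa}
Closures, boundaries and polynomial images of semialgebraic sets are semialgebraic, as are their finitely many connected components. A bounded semialgebraic map on $(0,1)$ has a limit at $0$. If a polynomial map has rank at most $k$ on an open semialgebraic set, the image of that set has dimension at most $k$. A set of dimension at most $m-2$ does not disconnect a connected open subset of $R^m$.
\end{lemma}

\begin{lemma}\label{multi}
Let $g$ be a nonzero multiaffine polynomial with $g(d)=0$. In every neighbourhood of $d$, $g$ takes both signs and has a zero at which $\nabla g\neq0$.
\end{lemma}
\begin{proof}
Choose a nonzero monomial $c\prod_{i\in\alpha}h_i$ of least degree in $g(d+h)$. Then $\alpha\neq\emptyset$, and $g(d+h)$ equals this monomial when $h$ is supported in $\alpha$. Both claims follow.
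\end{proof}

\section{Main results}
Let $p^0=(x^0,w^0)$ be strictly feasible for $q$. The homotopy of Dutta, Das and Jana \cite{DDJ} has $w=Ax+q$, multipliers $\zeta_1,\zeta_2>0$, and the equations
\begin{equation}\label{kkt}
\left[\begin{array}{c}
(1-\lam)[(A+A^t)x+q-\zeta_1-A^t\zeta_2]+\lam(x-x^0)\\
\zeta_1\circ x-\lam\,\zeta_1^0\circ x^0\\
\zeta_2\circ w-\lam\,\zeta_2^0\circ w^0
\end{array}\right]=0 .
\end{equation}
We return to it in Corollary \ref{ddj}. Our main object is the homotopy of \cite{KMN,KMNY} with a feasible initial point,
\begin{equation}\label{hom}
H(p,p^0,\lam)=\left[\begin{array}{c}x\circ w-\lam\,x^0\circ w^0\\ w-Ax-q\end{array}\right]=0 .
\end{equation}
Each $p^0\in R^{2n}_{++}$ is strictly feasible for exactly one vector, $q=r(p^0)$. Thus $p^0$ specifies both the problem and the initial point. Let $\Gamma(p^0)$ be the connected component of $(p^0,1)$ in the zero set of \eqref{hom} in $R^{2n}_{++}\times(0,1]$. We say that $p^0$ \emph{fails} if $\lam$ is bounded away from $0$ on $\Gamma(p^0)$.

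\begin{theorem}\label{main}
For any $A\in R^{n\times n}$ the following are equivalent.
\begin{itemize}
\item[(a)] The points that do not fail are dense in $R^{2n}_{++}$.
\item[(b)] For every $p^0\in R^{2n}_{++}$ there is a continuous path $p:[0,1]\to R^{2n}_+$ with $p(1)=p^0$ and $H(p(\lam),p^0,\lam)=0$, which is analytic and consists of regular points for $0<\lam<1$. In particular, $p(0)$ solves LCP$(r(p^0),A)$.
\item[(c)] $A$ satisfies both of the following conditions.
\begin{itemize}
\item[\rm(C1)] If $d>0$ and $A+D$ is singular, then $y^t(A+D)=0$ for some nonzero $y\ge0$.
\item[\rm(C2)] For every strictly feasible $q$, the solution set of LCP$(q,A)$ is bounded.
\end{itemize}
\end{itemize}
\end{theorem}

Condition (C2) does not assume that solutions exist. Condition (C1) is vacuous exactly for $P_0$-matrices.

We begin with the smoothness of the path. Define
\[
\Omega=\{(a,q): a>0,\ \text{and some } p>0 \text{ has } r(p)=q,\ \pi(p)>a\}.
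\]
This set is open and semialgebraic. Since $\sqrt{x_iw_i}$ is concave, $\Omega$ is convex in the coordinates $(\sqrt a,q)$, and so it is simply connected.

\begin{lemma}\label{reg}
Assume {\rm(C1)}. Let $p,p'>0$ satisfy $r(p')=r(p)$ and $\pi(p')>\frac{(1+\rho)^2}{4\rho}\,\pi(p)$, where $\rho\ge1$. Then $\phi(d)\ne0$ whenever $\rho^{-1}w/x\le d\le\rho\, w/x$. Moreover, a point $p>0$ is regular if and only if $\Psi(p)\in\Omega$.
\end{lemma}
\begin{proof}
For such $d$ and every $i$,
\[
w_i+d_ix_i\le(\rho^{1/2}+\rho^{-1/2})\sqrt{d_ix_iw_i}<2\sqrt{d_ix_i'w_i'}\le w_i'+d_ix_i' .
\]
Thus $(A+D)(x'-x)>0$. So $A+D$ has no nonzero left null vector $y\ge0$, and it is nonsingular by (C1). The case $\rho=1$ shows that $p$ is regular if $\Psi(p)\in\Omega$. The converse follows from the inverse function theorem.
\end{proof}

\begin{lemma}\label{her}
Assume {\rm(C1)}. Then every principal submatrix of $A$ satisfies {\rm(C1)}, and every fibre of $\Psi$ in $R^{2n}_{++}$ is discrete.
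\end{lemma}
\begin{proof}
Suppose $\phi_\alpha(d_\alpha):=\det(A_{\alpha\alpha}+D_\alpha)=0$ with $d_\alpha>0$. Give the remaining variables the common value $\tau\to\infty$. Then $\tau^{|\alpha|-n}\phi\to\phi_\alpha$. By Lemma \ref{multi}, $\phi_\alpha$ changes sign near $d_\alpha$, so $\phi$ has zeros $(d_\alpha^\tau,\tau e)$ with $d_\alpha^\tau\to d_\alpha$. Let $y^\tau\geq 0$ be corresponding unit left null vectors. For $j\notin\alpha$, $\tau y_j^\tau=-(A^ty^\tau)_j$ is bounded. Hence any limit point of $y^\tau$ is supported in $\alpha$ and gives the required null vector of $A_{\alpha\alpha}+D_\alpha$.

For the second claim we use induction on $n$. A fibre consisting of regular points is discrete. Otherwise take a nonregular point $p$ in it, put $d=w/x$, and take $y$ from (C1). Any $p'$ in the fibre satisfies
\[
w_i'+d_ix_i'\ge2\sqrt{d_ix_iw_i}=w_i+d_ix_i,
\]
with equality only if the $i$th pairs of $p$ and $p'$ agree. Since $y^t(A+D)(x'-x)=0$, they agree on the support of $y$. The remaining pairs, if any, range over part of a fibre for a proper principal submatrix, which is discrete by induction.
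\end{proof}

Next we describe unboundedness. A \emph{ray} is a nonzero solution $z\in R^{2n}$ of LCP$(0,A)$. Given a ray, let $I$ index its nonzero pairs and $J$ the others. For $i\in I$ and $p\in R^{2n}$, let $p_i^+$ be the member of the $i$th pair of $p$ in the position where $z$ is positive, and let $p_i^-$ be the other member.

\begin{lemma}\label{c2}
{\rm(C2)} is violated if and only if there are a ray $z$ and a vector $h=(u,v)\in L$ such that
\begin{equation}\label{wit}
h_i^->0\quad(i\in I),\qquad \max(u_j,v_j)>0\quad(j\in J).
\end{equation}
\end{lemma}
\begin{proof}
A solution set is a finite union of polyhedra. If it is unbounded, it contains a half-line $p+\tau z$, $\tau\ge0$. Then $z$ is a ray and $p_I^-=0$. If $p'$ is strictly feasible, $h=p'-p$ satisfies \eqref{wit}.

Conversely, let $p$ agree with $z$ on the pairs in $I$. For $j\in J$ let its $j$th pair be $(0,1)$ if $u_j>0$, and $(1,0)$ otherwise. The points $p+\tau z$ solve LCP$(r(p),A)$, and $p+\eps h$ is strictly feasible for small $\eps>0$.
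\end{proof}

\begin{lemma}\label{inf}
Let $p^k\ge0$ be an unbounded sequence with $\Psi(p^k)\to(a,q)$. Then there are a ray $z$ and a point $\bar p\in R^{2n}$ with
\[
r(\bar p)=q,\qquad \bar p_I^-=0,\qquad \bar x_J,\bar w_J\ge0,\qquad \bar x_J\circ\bar w_J=a_J .
\]
If also some $p'>0$ has $r(p')=q$ and $\pi(p')>a$, then {\rm(C2)} is violated.
\end{lemma}
\begin{proof}
Pass to a subsequence on which a nonempty set $\Sigma$ of coordinates tends to infinity and the others converge. The partner of each coordinate in $\Sigma$ tends to $0$. Write $p^k=z^k+g^k+c^k$, where $c^k$ vanishes on $\Sigma$, $z^k\in L\cap R^\Sigma$, and $g^k$ lies in the orthogonal complement of $L\cap R^\Sigma$ in $R^\Sigma$. Both $c^k$ and $r(g^k)$ converge. Since $r$ is injective on that complement, $g^k$ converges too. Hence, for large $k$, $z^k$ is a ray with support $\Sigma$. Take this as $z$, and put $\bar p=\lim(g^k+c^k)$. Finally, $h=p'-\bar p$ satisfies \eqref{wit}, because $x_j'w_j'>\bar x_j\bar w_j$ for $j\in J$.
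\end{proof}

We can now prove that the conditions are sufficient.

\begin{theorem}\label{suf}
Assume {\rm(C1)} and {\rm(C2)}.
\begin{itemize}
\item[(i)] $\Psi$ maps each sheet bijectively onto $\Omega$, with analytic inverse.
\item[(ii)] Let $q$ be strictly feasible and $p^0>0$. Let $\gamma:[0,1]\to R^{2n}$ be a polynomial curve with $\gamma(1)=\Psi(p^0)$, $\gamma(0)=(0,q)$ and $\gamma((0,1))\subset\Omega$. Then there is a continuous path $p:[0,1]\to R^{2n}_+$, analytic and regular on $(0,1)$, with $p(1)=p^0$ and $\Psi(p(\lam))=\gamma(\lam)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $p^k$ be regular points with $\Psi(p^k)\to(a,q)\in\Omega$. The sequence is bounded by Lemma \ref{inf}. Its limit points are positive since $a>0$, and regular by Lemma \ref{reg}. Thus $\Psi$ is a proper local diffeomorphism from the regular set to $\Omega$, and hence a covering map. Since $\Omega$ is simply connected, (i) follows.

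(ii) The regular points are dense and there are finitely many sheets, so some sheet has $p^0$ in its closure. Let $g$ be the inverse of $\Psi$ on this sheet, and set $p(\lam)=g(\gamma(\lam))$ for $0<\lam<1$. As $\lam\to0$, this semialgebraic path is bounded by Lemma \ref{inf}, so it converges.

It remains to show that $p(\lam)\to p^0$ as $\lam\to1$. Let $\K$ be any sufficiently small closed ball about $p^0$. By Lemma \ref{her}, $\Psi(p^0)\notin\Psi(\partial \K)$. Choose a neighbourhood $W$ of $\Psi(p^0)$ that misses $\Psi(\partial \K)$ and is convex in the coordinates $(\sqrt a,q)$. The set $g(W\cap\Omega)$ is connected, meets $\K$ and misses $\partial \K$. It therefore lies in $\K$, as required.
\end{proof}

In particular, a strictly feasible point need not be known, provided the products are reduced quadratically.

\begin{corol}\label{infeas}
Assume {\rm(C1)} and {\rm(C2)}, and let $q$ be strictly feasible. From every $p^0>0$, feasible or not, the equations
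\[
x\circ w=\lam^2x^0\circ w^0,\qquad w-Ax-q=\lam(w^0-Ax^0-q)
\]
have a path, analytic for $0<\lam<1$, that ends at a solution of LCP$(q,A)$.
\end{corol}
\begin{proof}
If $p'$ is strictly feasible for $q$, the points $\lam p^0+(1-\lam)p'$ show that the corresponding curve $\gamma$ lies in $\Omega$ for $0<\lam<1$.
\end{proof}

We turn to necessity. Without (C1), some paths turn back.

\begin{theorem}\label{nec1}
If {\rm(C1)} is violated, then all points of a nonempty open set fail.
\end{theorem}
\begin{proof}
Having no nonzero nonnegative left null vector is an open condition on $A+D$. By Lemma \ref{multi} we may therefore choose a violating $d>0$ with $\partial_i\phi(d)\ne0$ for some $i$. Then $A+D$ has rank $n-1$. Let $u$ and $y$ span its right and left kernels. Its adjugate is a multiple of $uy^t$ with $i$th diagonal entry $\partial_i\phi(d)$, so $u_iy_i\neq0$. Normalize $y_i>0$. Then $y_j<0$ for some $j$. Let $x_i=\eps$, $x_j=1/\eps$, and $x_k=1$ otherwise. For small $\eps>0$,
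\[
c_1=\sum_k y_kd_kx_k<0,\qquad c_2=\sum_k y_kd_ku_k^2/x_k>0 .
\]
Put $w=Dx$ and $p=(x,w)$. At $(x+\xi,w+A\xi)$, the homotopy with initial point $p$ reads
\[
(A+D)\xi+(\xi\circ A\xi)/x=(\lam-1)w .
\]
Since $y^tw=c_1\ne0$, the Jacobian $[A+D,\,-w]$ has rank $n$, and $(u,0)$ spans its kernel. So the solutions near $(0,1)$ form an analytic curve with $\xi=su+O(s^2)$. Multiplying by $y^t$ gives $c_1(\lam-1)=-c_2s^2+O(s^3)$. Hence $\lam>1$ for small $s\ne0$.

Take a small closed ball $\K\subset R^{2n}_{++}\times(\frac12,\infty)$ about $(p,1)$. The map $H(\cdot,p,\cdot)$ has no zero on the compact set $\partial \K\cap\{\lam\le1\}$. The same is true for all initial points $p^0$ near $p$, and for these $\Gamma(p^0)\subset \K$.
\end{proof}

To treat (C2), we first show that rays are confined to a $P_0$ block.

\begin{lemma}\label{block}
Assume {\rm(C1)}. There is a partition $\{1,\dots,n\}=S\cup T$, with either part possibly empty, such that $A_{ST}=0$, $A_{TT}$ is a $P_0$-matrix, $A_{SS}$ satisfies {\rm(C1)} and {\rm(C2)}, and every ray of $A$ has $I\subset T$.
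\end{lemma}
\begin{proof}
Draw an arc $i\to j$ when $A_{ij}\ne0$. Call $i$ \emph{critical} if $\phi(d)=0$ and $\partial_i\phi(d)\neq0$ for some $d>0$. Let $S$ consist of the critical indices and all indices reachable from them. Then $A_{ST}=0$, so $\phi=\phi_S\phi_T$ in the notation of Lemma \ref{her}. If $A_{TT}$ were not a $P_0$-matrix, Lemmas \ref{p0} and \ref{multi} would give a positive zero of $\phi_T$ with nonzero gradient. Choosing $d_S>0$ with $\phi_S(d_S)\ne0$ would then give a critical index in $T$, which is impossible.

Fix a critical $i$ and a corresponding $d$. Let $\alpha$ be the set of the other indices. The matrix $M=A_{\alpha\alpha}+D_\alpha$ is nonsingular. Define
\[
y_i=1,\qquad y_\alpha^t=-A_{i\alpha}M^{-1}.
\]
As $d_\alpha$ varies in a small neighbourhood, we can adjust $d_i>0$ to keep $\phi=0$, and then $y$ spans the left kernel of $A+D$. By (C1), $y\ge0$ throughout this neighbourhood. Each $y_j\det M$ is a cofactor of $A+D$, multiaffine in $d_\alpha$. So by Lemma \ref{multi}, $y_j$ is either positive on the neighbourhood or identically zero as a rational function.

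For large $d_\alpha$ and $j\ne i$, the Neumann series of $M^{-1}$ expresses $y_j$ as the sum of
\[
(-1)^k\,\frac{A_{ij_1}A_{j_1j_2}\cdots A_{j_{k-1}j_k}}{d_{j_1}\cdots d_{j_k}}
\]
over walks $i\to j_1\to\dots\to j_k=j$ that do not return to $i$. A shortest path contributes a monomial that no other walk produces, since its $l$th vertex has distance $l$ from $i$. Hence $y_j>0$ if $j$ is reachable from $i$, and $y_j=0$ otherwise. Also $A^ty=-Dy$.

Summing these vectors over all critical $i$ gives $\bar y\in R^S_{++}$ with $A_{SS}^t\bar y<0$. Consequently, $u_S\ge0$ and $A_{SS}u_S\ge0$ force $u_S=0$. Thus the rays of $A$ vanish on the pairs in $S$, and $A_{SS}$ has no rays. Lemmas \ref{her} and \ref{c2} complete the proof.
\end{proof}

A violation of (C2) concerns a single vector $q$ and the value $\lam=0$. The next theorem shows that it forces an open set of paths to escape to infinity at positive $\lam$.

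\begin{theorem}\label{nec2}
If {\rm(C1)} holds and {\rm(C2)} is violated, then all points of a nonempty open set fail.
\end{theorem}
\begin{proof}
For a ray $z$, define
\[
\Phi_z(a_I,p)=\big((a_I,\;x_J\circ w_J),\ r(p)\big)\qquad\text{for } a_I>0,\ p\in R^{2n},\ x_J>0,\ w_J>0 .
\]
This map depends only on the support of $z$. Call a point of its domain \emph{generic} if $d_J=w_J/x_J$ extends to a vector $d\in R^n$ with $\phi(d)\neq0$. This excludes only a proper algebraic set of values of $d_J$. At a generic point $\Phi_z$ is a submersion, because a variation $(u,v)$ of $p$ can give $v-Au$ and $v+Du$ arbitrary values.

\medskip\NI\textbf{Step 1: one sheet omits an open subset of $\Omega$.}
Take $z$ and $h=(u,v)$ from Lemma \ref{c2}, and $S,T$ from Lemma \ref{block}. Note that $S\subset J$. Choose $\bar p$ with zero pairs on $I$ and positive pairs on $J$ such that $\bar w_ju_j+\bar x_jv_j>0$ for $j\in J$. For small $\eps>0$ and then large $\tau$, the point $\bar p+\eps h+\tau z$ is positive, and its products exceed $(e,\bar x_J\circ\bar w_J)$. Therefore $\Phi_z(e,\bar p)\in\Omega$. Since $A_{ST}=0$, Lemma \ref{reg} also shows that the $S$-part $\bar p_S$ is regular for $A_{SS}$.

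Let $\mathcal R$ be the sheet of $A_{SS}$ containing $\bar p_S$, and let $V=\{p>0:p_S\in\mathcal R\}$. If $S$ is empty, all conditions on $p_S$ are void. Since $\phi_T$ has no positive zero, $V$ is a sheet of $A$. So $U=\Psi(V)$ is a nonempty open subset of $\Omega$.

Let $\mathcal O$ be the set of $(a_I,p)$ with $p_I^-<0$, $p_S\in\mathcal R$ and $\Phi_z(a_I,p)\in\Omega$. It is open and contains points near $(e,\bar p)$, so $\Phi_z(\mathcal O)$ has nonempty interior. We claim that $\Phi_z(\mathcal O)$ misses $U$.

Suppose $\Phi_z(a_I,p)=\Psi(p')$ with $(a_I,p)\in\mathcal O$ and $p'\in V$. Theorem \ref{suf}(i), applied to $A_{SS}$, gives $p_S=p_S'$. Hence $(u',v')=p+\tau z-p'$ lies in $L$, vanishes on $S$, and satisfies $v'_T=A_{TT}u'_T$. For large $\tau$ we have $u_i'v_i'<0$ for all $i\in I$. For $j\in J$, the $j$th pairs of $p$ and $p'$ are positive and have the same product, so either $u_j'=0$ or $u_j'v_j'<0$. This contradicts Lemma \ref{p0} for $A_{TT}$ and proves the claim.

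\medskip\NI\textbf{Step 2: there is a ray with a one-dimensional linearized kernel.}
By Step 1, the set $Z=\Omega\cap\partial U$ disconnects $\Omega$, so its dimension is at least $2n-1$. Each point of $Z$ is a limit of $\Psi(p^k)$ with $p^k\in V$. Such a sequence is unbounded. Otherwise it would have a regular limit point, necessarily in $V$, and the given point would lie in the open set $U$.

By Lemma \ref{inf}, $Z$ is therefore covered by the finitely many sets $\Phi_z(M_z)$, where $z$ runs over all rays and $M_z$ is the part of the domain of $\Phi_z$ on which $p_I^-=0$. Each $M_z$ is open in a vector space of dimension $2n$. By Lemma \ref{sa}, for some ray $z$ the restriction of $\Phi_z$ to $M_z$ has rank at least $2n-1$ at a point $(a_I,p)$ with image in $\Omega$. These are open conditions, so we may take the point to be generic. From now on $z,I,J$ refer to this ray, and $d_J=w_J/x_J$ to this point.

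Define a linear map $\ell:L\to R^n$ on $h=(u,v)$ by
\[
\ell_i(h)=h_i^-\quad(i\in I),\qquad \ell_j(h)=v_j+d_ju_j\quad(j\in J).
\]
The kernel of the derivative of the restricted map is $\{0\}\times\ker\ell$, and $z\in\ker\ell$. So $z$ spans $\ker\ell$, and $\ell(L)$ is a hyperplane $\eta^\perp$. Let $p'$ be a point witnessing $\Phi_z(a_I,p)\in\Omega$, and put $h^*=(u^*,v^*)=p'-p$. The inequality in the proof of Lemma \ref{reg}, with $\rho=1$, shows that $\ell(h^*)>0$.

By genericity the functionals $\ell_j$, $j\in J$, are independent, so $\eta_I\ne0$. We claim that also $\eta_J\ne0$, and in particular that $J\neq\emptyset$. If not, some $h\in L$ has $\ell_I(h)=\ell_I(h^*)>0$ and $\ell_J(h)=0$. For small $\eps>0$ put $(u,v)=z-\eps h$ and $d_i=-v_i/u_i>0$ for $i\in I$. Then $(A+D)u=0$ and $u\neq0$. As $\eps\to0$, for each $i\in I$ either $d_i\to0$ and $v_i^*>0$, or $d_i\to\infty$ and $u_i^*>0$. So $(A+D)u^*>0$ for small $\eps$. This contradicts (C1).

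The positive vectors form a nonempty open subset of $\eta^\perp$, and $(0,\eta_J)$ is not a multiple of $\eta$. We can therefore choose
\begin{equation}\label{cc}
c>0\quad\text{with}\quad \eta_J^tc_J=-\eta_I^tc_I\ne0 .
\end{equation}

\NI\textbf{Step 3: escaping paths.}
Let $\hat p$ have zero pairs on $I$ and pairs $(c_j/d_j,c_j)$ on $J$. Put $\hat a_i=z_i^+c_i$ for $i\in I$, $\hat a_j=c_j^2/d_j$ for $j\in J$, and $\hat q=r(\hat p)$. Consider the following $2n+1$ equations in $(p,\lam)$, with parameters $(\sigma,a,q)$:
\[
r(p)=q,\quad z^tp=0,\quad (z_i^++\sigma p_i^+)p_i^-=\sigma\lam a_i\ \ (i\in I),\quad x_jw_j=\lam a_j\ \ (j\in J).
\]
The point $(\hat p,1)$ solves them for the parameters $(0,\hat a,\hat q)$. With $a$ and $q$ fixed, their linearization there is
\[
h\in L,\qquad z^th=0,\qquad \ell_I(h)=\dot\sigma c_I,\qquad \ell_J(h)=\dot\lam c_J .
\]
Multiplying by $\eta^t$ and using \eqref{cc} gives $\dot\lam=\dot\sigma$. If $\dot\sigma=0$, then $h$ is a multiple of $z$ orthogonal to $z$, so $h=0$. The implicit function theorem thus gives a smooth solution $(p,\lam)(\sigma,a,q)$ with $\partial\lam/\partial\sigma=1$ at the base point.

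Put $P=p+z/\sigma$. There is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and $(a,q)$ near $(\hat a,\hat q)$,
\[
P>0,\qquad \Psi(P)=(\lam a,q),\qquad \partial\lam/\partial\sigma>0,\qquad \tfrac12\le\lam\le2 .
\]
Fix $(a,q)$. For $\sigma<\sigma_0$ the point $P(\sigma)$ is regular, by comparison with $P(\sigma_0)$ in Lemma \ref{reg}. For $0<\sigma_1<\sigma_0$, the curve
\[
\{(P(\sigma),\lam(\sigma)/\lam(\sigma_1)):0<\sigma\le\sigma_1\}
\]
lies in the zero set of the homotopy with initial point $P(\sigma_1)$. It is open in that set by regularity, and closed because $\|P(\sigma)\|\to\infty$ as $\sigma\to0$. So it equals $\Gamma(P(\sigma_1))$. Its last coordinate is at least $\frac14$, and hence $P(\sigma_1)$ fails.

Finally, $(\sigma,a,q)\mapsto(\lam a,q)$ is a submersion, because $\lam>0$ and $\partial\lam/\partial\sigma>0$. Since $\Psi$ is a local diffeomorphism at $P$, the map $(\sigma,a,q)\mapsto P$ is a submersion too. The failing points just constructed therefore form an open set.
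\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{suf} with $\gamma(\lam)=(\lam\pi(p^0),r(p^0))$ shows that (c) implies (b). Clearly (b) implies (a). Theorems \ref{nec1} and \ref{nec2} show that (a) implies (c).
\end{proof}

For nondegenerate matrices, the same class marks the limit of local descent. A \emph{merit function} is a continuous $f:R_+^{2n}\to R_+$ that vanishes exactly where $\pi=0$. It may depend on $A$ in any way.

\begin{theorem}\label{nondeg}
For a nondegenerate matrix $A$ the following are equivalent.
\begin{itemize}
\item[(i)] $A$ satisfies the conditions of Theorem \ref{main}.
\item[(ii)] For every $q$, every local minimizer of $x^tw$ on the feasible set solves LCP$(q,A)$.
\item[(iii)] There is a merit function $f$ such that, for every $q$, every local minimizer of $f$ on the feasible set solves LCP$(q,A)$.
\item[(iv)] In every principal pivotal transform of $A$, each row with a negative diagonal entry is nonpositive.
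\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Suppose $p$ is a local minimizer with $x^tw>0$. By nondegeneracy, $u\circ Au=0$ has no nonzero complex solution. So the complex solutions of $u\circ(Au+q)=\pi(p)$ form a bounded algebraic set, which is finite. Choose a closed ball $\K$ about $p$ on which the gap is positive, in which $p$ minimizes the gap among feasible points, and which contains no other point of the fibre of $\Psi$ through $p$.

Take $p^k>0$ with $p^k\to p$. The path from $p^k$ ends with gap zero, so for large $k$ it meets $\partial \K$. In the limit we obtain a feasible $p'\in\partial \K$ with $\pi(p')=\lam\pi(p)$ and $\lam\le1$. Minimality forces $\lam=1$, contrary to the choice of $\K$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(iv). Suppose a transform $B$ has, after renumbering, $B_{11}<0<B_{12}$. Work in the coordinates of $B$. Let $\K$ be the closed ball of radius $\frac14$ about $p^*=(0,e-e_1)$, and let $F_\eps$ be the feasible set for $q^\eps=e-e_1-\eps e_1$, where $0\le\eps\le1$. A solution in $\K\cap F_\eps$ has $x_k=0$ for $k\ne1$, and so $0\le w_1=B_{11}x_1-\eps$. This forces $\eps=0$ and $p=p^*$. Hence $f$ has a positive lower bound on the compact set
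\[
C=\partial \K\cap\textstyle\bigcup_{0\le\eps\le1}F_\eps .
\]
For small $\eps>0$, the vector $x=(2\eps/B_{12})e_2+\eps^2e$ gives a strictly feasible point $p^\eps\in F_\eps$. As $\eps\to0$ we have $p^\eps\to p^*$ and $f(p^\eps)\to0$. So the minimum of $f$ on $\K\cap F_\eps$ is attained in the interior of $\K$. This is a local minimizer that is not a solution.

(iv)$\Rightarrow$(i). A nondegenerate matrix has no rays, so (C2) holds. To prove (C1), associate with each $y\in R^n$ the vector $s=-A^ty$. The vectors $(s,y)$ form $L^\perp$, so a principal pivot exchanges $y_i$ and $s_i$ on the pivot set. Call $y$ \emph{signed} if $(y,s)\ge0$ or $(y,s)\le0$. For $\theta\in[0,1]^n$ and $\Theta=\diag(\theta)$ put
\[
N(\theta)=\{y:\theta_iy_i=(1-\theta_i)s_i\ \text{for all } i\},\qquad \psi(\theta)=\det(\Theta+(I_n-\Theta)A^t).
\]
The polynomial $\psi$ is multiaffine. Its values at the vertices of the cube are principal minors of $A$ (or $1$), so they are nonzero. We show that whenever $\psi(\theta)=0$, the space $N(\theta)$ contains a nonzero signed vector. Taking $\theta_i=d_i/(1+d_i)$ then gives (C1). We use induction on the number $k\geq1$ of coordinates of $\theta$ in $(0,1)$.

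Let $k=1$, say $0<\theta_1<1$. Pivot on $\{i:\theta_i=0\}$ to get a matrix $B$. In the new coordinates $y=e_1$ spans $N(\theta)$, and $s$ is the negative of the first row of $B$. Since $s_1>0$, condition (iv) gives $s\ge0$.

Let $k\ge2$. The conclusion is preserved under limits in $\theta$. By Lemma \ref{multi}, applied on the face of the cube containing $\theta$ in its relative interior, we may assume that $\theta_1,\theta_2\in(0,1)$ and $\partial_1\psi(\theta)\ne0$. Perturbing the other free coordinates and adjusting $\theta_1$, we may also assume that $\psi\ne0$ at the four corners of the square $[0,1]^2\times\{(\theta_3,\dots,\theta_n)\}$.

The equations with $i\ge3$ then define a plane $E$, on which $y_1,y_2$ are coordinates. For $\theta'$ on the boundary of the square, $N(\theta')$ shares $n-1$ equations with a corner, so it has dimension at most $1$. By induction all its vectors are signed. Hence a vector of $E$ is signed if $y_1s_1\ge0$, $y_2s_2\ge0$, and one of $y_1,s_1,y_2,s_2$ is zero.

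Take a nonzero $y\in N(\theta)$. We may assume that none of its four numbers is zero. The vectors of $E$ whose four numbers have weakly the same signs as those of $y$ form a pointed cone. Write $y=y'+y''$ with nonzero vectors on its two boundary half-lines. Both are signed. If their signs agree, then $y$ is signed. Otherwise, for each $i\in\{1,2\}$, one of $(y_i',s_i')$ and $(y_i'',s_i'')$ is zero, because $y_i$ and $s_i$ have a common sign. Then $(y_i',s_i')$ equals $0$ or $(y_i,s_i)$, and so $y'\in N(\theta)$. This completes the induction.
\end{proof}

\begin{corol}\label{ddj}
Let $A$ be nondegenerate and violate the conditions of Theorem \ref{nondeg}. For some strictly feasible $q$ and a nonempty open set of initial points $(x^0,\zeta_1^0,\zeta_2^0)$, no limit point of the path of \eqref{kkt} solves LCP$(q,A)$.
\end{corol}
\begin{proof}
Multiply the first block of \eqref{kkt} by $(x-x^0)^t$. On the path this gives
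\[
G(p,p^0):=w^t(x-x^0)+x^t(w-w^0)\le\zeta_1^tx+\zeta_2^tw\le(\zeta_1^0)^tx^0+(\zeta_2^0)^tw^0 .
\]
The function $G$ is unchanged by principal pivots. In the notation of the proof of (iii)$\Rightarrow$(iv),
\[
G(p,p^*)=2x_1w_1+\sum_{k\ne1}x_k(2w_k-1),
\]
which is positive on the compact set $C$. So $G(\cdot,p^0)$ has a uniform positive lower bound on $C$ for $p^0$ near $p^*$. Fix a small $\eps>0$, take $p^0\in F_\eps$ near $p^\eps$, and take $\zeta_1^0,\zeta_2^0$ small. The path then cannot meet $\partial \K$. It stays in $\K\cap F_\eps$, which contains no solution.
\end{proof}

\begin{remk}
For nondegenerate matrices, (iv) is property $(**)$ of \cite{MPSa}. It describes the Lipschitzian $Q_0$-matrices, and such problems can also be processed by principal pivoting \cite{MPS,PSS}. Condition (C1) is a smooth counterpart of the condition on reflecting facets in Stone's theory of INS-matrices \cite{S}. Condition (C2) is close in spirit to the test of Aganagi\'c and Cottle \cite{AC} for $P_0\cap Q_0$.
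\end{remk}

\begin{remk}
Theorem \ref{main} is a finite test for every $A$. Indeed, $A$ satisfies (C1) exactly when $A+\eps I_n$ does for all small $\eps>0$. These matrices are nondegenerate, so (iv) reduces (C1) to the signs of finitely many rational functions as $\eps\downarrow0$. Lemma \ref{c2} reduces (C2) to finitely many systems of linear inequalities.
\end{remk}

\subsection{Algorithm}
We use the short-step method of Kojima, Mizuno and Yoshise \cite{KMY}. Define
\[
\chi(A)=\sup\big\{\|(I_n+D^{-1/2}AD^{-1/2})^{-1}\| : d>0,\ \phi(d')\ne0\text{ whenever } d/2\le d'\le2d\big\}.
\]
Letting $d\to\infty$ shows that $\chi(A)\ge1$. Ma, V\'egh and Vladu \cite[Theorem 1.1]{MVV} proved that the supremum over all $d>0$ is finite exactly for sufficient matrices, and their formula gives $\chi(A)^2\le1+\kappa$ for $P_*(\kappa)$-matrices. The restriction on $d$ is what allows other matrices. Fix a finite $\chi\ge\chi(A)$, and put $\delta=1/(8\chi^2)$ and $\beta=\delta/(4\sqrt n)$.

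\medskip
\NI\textbf{Step 0:} Take a strictly feasible $p$ and $\mu=\mu_0>0$ with $\|x\circ w/\mu-e\|\le\delta$ and $(2\mu_0e,q)\in\Omega$. Choose $0<\eps<n\mu_0$.

\smallskip\NI\textbf{Step 1:} If $x^tw\le\eps$, stop.

\smallskip\NI\textbf{Step 2:} Solve $w\circ u+x\circ Au=\mu e-x\circ w$, and replace $p$ by $p+(u,Au)$.

\smallskip\NI\textbf{Step 3:} Replace $\mu$ by $(1-\beta)\mu$ and go to Step 1.

\medskip
Under (C1) and (C2), Theorem \ref{suf} shows that initial points of this kind exist for every strictly feasible $q$ and all small $\mu_0$. The cost of finding one is not counted below.

\begin{theorem}\label{alg}
Assume {\rm(C1)}. If $A$ is symmetric, then $\chi(A)\le2$. If $A$ is nondegenerate, then $\chi(A)<\infty$. Whenever $\chi(A)\le\chi<\infty$, the algorithm is well defined, keeps $p$ strictly feasible, and stops after at most $\lceil32\chi^2\sqrt n\log(2n\mu_0/\eps)\rceil$ Newton steps.
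\end{theorem}
\begin{proof}
Let $d$ be admissible in the definition of $\chi(A)$, and put $M=D^{-1/2}AD^{-1/2}$. Taking $d'$ proportional to $d$ shows that $M$ has no eigenvalue in $[-2,-\frac12]$. For symmetric $A$ this gives $\|(I_n+M)^{-1}\|\le2$.

The multiaffine function $s\mapsto\phi(s\circ d)$ has constant sign on $[\frac12,2]^n$. Its value at $e$ is an average of its vertex values, with weights at least $3^{-n}$. So its vertex values, and hence its coefficients, are at most $C_n|\phi(d)|$ in absolute value, where $C_n$ depends only on $n$. The coefficients are the monomials $\prod_{i\in\alpha}d_i$ multiplied by principal minors of $A$. For nondegenerate $A$ it follows that $\prod_i(1+d_i)\le C_A|\phi(d)|$, with $C_A$ independent of $d$. The $(i,j)$ entry of $(I_n+M)^{-1}$ is $\sqrt{d_id_j}/\phi(d)$ times a multiaffine cofactor that involves neither $d_i$ nor $d_j$. So these entries are uniformly bounded.

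Now suppose that $p$ is strictly feasible, $\mu\le\mu_0$, and $\|x\circ w/\mu-e\|\le\delta$. Then $\frac98\,x\circ w<2\mu_0e$. Lemma \ref{reg} with $\rho=2$ shows that $d=w/x$ is admissible. Put
\[
\xi=D^{1/2}u,\qquad \omega=D^{-1/2}Au,\qquad g=(\mu e-x\circ w)/\sqrt{x\circ w}.
\]
The Newton equation is $\xi+\omega=(I_n+M)\xi=g$, and $\|g\|^2\le2\mu\delta^2$. Therefore
\[
\|\xi\circ\omega\|\le\chi(1+\chi)\|g\|^2\le4\chi^2\mu\delta^2=\mu\delta/2 .
\]
After a fraction $\tau\in[0,1]$ of the step, the products are $(1-\tau)x\circ w+\tau\mu e+\tau^2\xi\circ\omega>0$. So positivity is preserved. After Step 3 the proximity measure is at most $(\delta/2+\beta\sqrt n)/(1-\beta)\le\delta$, and the hypotheses hold again. Since $x^tw\le2n\mu$ throughout, the bound follows.
\end{proof}

\section{Numerical Examples}
\begin{examp}
Every $N$-matrix with negative entries satisfies (iv), by \cite{MPS}. These matrices form an open set disjoint from $P_0$, and the homotopy \eqref{hom} succeeds for them from every strictly feasible point.

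Every symmetric $Z$-matrix with exactly one negative eigenvalue satisfies (C1). Indeed, all eigenvalues of $A+D$ but the least are positive, and the least has a nonnegative eigenvector by the Perron--Frobenius theorem. So Theorem \ref{alg} applies to these indefinite matrices with $\chi=2$.
\end{examp}

\begin{examp}
Let $A=M+bc^t$, where $M$ is a $K$-matrix, $c\ge0$, and $b$ is arbitrary. A left null vector of $A+D$ is a multiple of $(M+D)^{-t}c\ge0$, so (C1) holds.

Suppose $z$ and $h=(u,v)$ satisfy \eqref{wit}. Let $\alpha$ consist of the support of the $x$-part of $z$ and those $j\in J$ with $v_j>0$. Then $A_{\alpha\alpha}$ is singular, $v_\alpha>0$, and $u>0$ off $\alpha$. The vector $y_\alpha=M_{\alpha\alpha}^{-t}c_\alpha\geq0$ is a nonzero left null vector of $A_{\alpha\alpha}$, with $b_\alpha^ty_\alpha=-1$. Extend it by zero. Then $A^ty=M^ty-c$ vanishes on $\alpha$ and is nonpositive elsewhere. This gives the contradiction $0<y^tv=(A^ty)^tu\le0$. So (C2) holds as well.

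For instance, $M=I_2$, $b=(-3,1)^t$ and $c=e$ give
\[
A=\begin{bmatrix}-2&-3\\1&2\end{bmatrix},\qquad \phi(d)=(d_1-2)(d_2+2)+3 .
\]
For $q=(5,-2)^t$ the solutions are $x=(0,1)^t$ and $x=(\frac52,0)^t$. The sign of $\phi(w/x)$ is constant along a path. It is positive near the first solution and negative near the second. At $x^0=(1,\frac34)^t$ its value is $-\frac13$, so this path ends at $(\frac52,0)^t$.
\end{examp}

\begin{examp}
The matrix $A=\begin{bmatrix}0&1\\0&-1\end{bmatrix}$ satisfies (C1) with $y=e_2$. It is a $Q_0$-matrix, since $x=(0,q_2)^t$ solves every feasible problem. Take $q=(-1,4)^t$ and $x^0=(1,\frac32)^t$. The path is given by
\[
x_2=2-\sqrt{4-15\lam/4},\qquad x_1=\frac{\lam}{2(x_2-1)},
\]
and it escapes to infinity as $\lam\downarrow\frac45$. So (C2) cannot be replaced by the $Q_0$ property.
\end{examp}

\begin{examp}
The nondegenerate matrix $A=\begin{bmatrix}-1&2\\3&-1\end{bmatrix}$ is the first example of \cite{DDJ}, and it violates (iv). For $q=(-\eps,1)^t$ with small $\eps>0$, the problem has the solution $x=(0,1)^t$. By the proof of Corollary \ref{ddj}, the homotopy \eqref{kkt} nevertheless finds no solution from an open set of initial points.

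For the $P_0$-matrix $A=\begin{bmatrix}0&1\\0&1\end{bmatrix}$, the vector $q=(-1,1)^t$ is strictly feasible. The problem has no solution, since feasibility forces $x_2\ge1$ and $w_2\ge2$. So neither nondegeneracy nor the $P_0$ property alone guarantees convergence to a solution.
\end{examp}

\section{Conclusion}
The interior homotopy solves every strictly feasible LCP$(q,A)$ from every strictly feasible point exactly when $A$ satisfies (C1) and (C2). Otherwise it fails on an open set, so restricting to almost all initial points does not enlarge the class. Among nondegenerate matrices, neither local minimization of a merit function nor the KKT homotopy \eqref{kkt} has such a guarantee for a larger class. We have not determined whether \eqref{kkt} itself succeeds on all nondegenerate matrices of the class, or which degenerate matrices are free of spurious local minimizers.

\end{document}
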